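# Clustering via Graded LP-based Stabilities: Exact Duality and Tight Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Komodakis, Paragios and Tziritas proposed choosing cluster centers by their LP-based *stability*. Their main theorem identifies stability with an extreme *margin* of the optimal dual solutions. We show that this identity fails for stable objects, already on the corners of a square, and replace it by a more general duality that holds for arbitrary distances. Margins determine a whole family of *graded stabilities*, and the original stability equals the margin of every maximizer of a corrected dual objective. We determine exactly when the earlier identity holds. We also bound the error of inexact dual solutions, where the best constant for negative margins on $n$ objects is $n^{(1/2+o(1))n}$. Finally, we find the worst-case quality of stability-based selection. For $z$-th powers of a metric, selecting stable objects in any order gives a $3^z$-approximation, and this is tight even if a most stable object is always selected. For arbitrary distances the loss can be $\Omega(n/\log n)$.

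## 1 Introduction

Center-based clustering summarizes a data set by a few representatives. In the exemplar-based version [2], the representatives are data points and each carries a penalty. The model needs only pairwise distances, and the penalties decide the number of clusters. It is NP-hard, so much depends on having a sound criterion for accepting a point as a center.

Komodakis, Paragios and Tziritas [1] derived such a criterion from the linear programming relaxation. The stability of an object is the increase in its penalty needed to drive it out of all optimal LP solutions. Their Theorem 2 expresses this number through the margins of optimal dual solutions, and their algorithm accordingly uses the margins of a good dual solution in place of stabilities. This approach has three difficulties. The theorem is false for some stable objects. No error bound supports the passage from optimal to nearly optimal dual solutions. And no a priori guarantee connects stable centers to a clustering of low cost.

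This paper addresses all three. We grade stability by a level $t$, the fraction to which the object may remain open, and we add to the dual objective a correction that depends only on $t$ and the margin. This gives an exact duality at every level and on every instance (Theorem 2), which contains the valid part of the earlier theorem. It also gives error bounds for arbitrary feasible dual solutions (Theorem 3). For metric data we then single out *balanced* dual solutions, whose margins are safe to use for selecting centers. They lead to the exact approximation ratio of the selection principle of [1] (Theorems 5 and 6).

## 2 Clustering via graded stabilities

Let $\mathcal V$ be a set of $n\ge2$ objects, with real distances $d_{pq}$ for $p\ne q$ and penalties $d_{qq}$. A nonempty set of centers $\mathcal Q$ has cost

$$E(\mathcal Q)=f(\mathcal Q)+\sum_{p\notin\mathcal Q}\min_{q\in\mathcal Q}d_{pq},\qquad f(\mathcal Q)=\sum_{q\in\mathcal Q}d_{qq}.$$

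The LP relaxation is

$$\text{PRIMAL}\equiv\min\sum_{p,q}d_{pq}x_{pq}\quad\text{s.t.}\quad\sum_qx_{pq}=1,\quad0\le x_{pq}\le x_{qq}.$$

Centers are selected one at a time, so we work throughout with a possibly empty set $\mathcal Q$ of centers already chosen. Put $\mathcal U=\mathcal V\setminus\mathcal Q$. The program $\text{PRIMAL}_{\mathcal Q}$ has the extra constraints $x_{rr}=1$ for $r\in\mathcal Q$, and $P$ denotes its optimum.

Fix $q\in\mathcal U$. The *$s$-perturbed problem* is $\text{PRIMAL}_{\mathcal Q}$ with $d_{qq}$ replaced by $d_{qq}+s$. For $0\le t<1$, define the *graded stability*

$$S_t(q)=\inf\{s:\text{the $s$-perturbed problem has no optimal solution with }x_{qq}>t\}.$$

The stability of [1] is $S(q)=S_0(q)$, and $q$ is *stable* if $S(q)\ge0$. At the other end of the scale, let $R(q)$ be the largest $s$ for which the $s$-perturbed problem has an optimal solution with $x_{qq}=1$.

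Let $g(t)$ be the optimum of $\text{PRIMAL}_{\mathcal Q}$ under the constraint $x_{qq}=t$. This function is convex and piecewise linear on $[0,1]$, and its minimum is $P$. The $s$-perturbed problem minimizes $g(t)+st$, so

$$S_t(q)=-g'(t+),\qquad R(q)=-g'(1-)\le S_t(q)\le S(q).\tag{1}$$

In particular, $S(q)\ge0$ exactly when some optimal solution has $x_{qq}>0$, and $S(q)\le0$ exactly when some optimal solution has $x_{qq}=0$.

### 2.1 Margins and exact duality

As in [1], a feasible solution of $\text{DUAL}_{\mathcal Q}$ is a matrix $\mathbf h$ of pseudo-distances with

$$\sum_ph_{pr}=\sum_pd_{pr}\ \ \forall r,\qquad h_{pr}\ge d_{pr}\ \ \forall p\ne r,\qquad h_{pr}=d_{pr}\ \text{ if }\{p,r\}\cap\mathcal Q\ne\emptyset.$$

Let $h_p$ and $\hat h_p$ be the smallest and second smallest entries of row $p$, counted with multiplicity. The dual objective is $D(\mathbf h)=f(\mathcal Q)+\sum_{p\in\mathcal U}h_p$, and its maximum is $P$. The *margin* of $q$ is

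$$\Delta_q(\mathbf h)=\sum_{p\in\mathcal U:\,h_{pq}=h_p}(\hat h_p-h_p)-\sum_{p\in\mathcal U\setminus\{q\}}\big(h_{pq}-\max(h_p,d_{pq})\big)-(h_{qq}-h_q).\tag{2}$$

Theorem 2 of [1] asserts that

$$S(q)\ge0\ \Rightarrow\ S(q)=\sup\{\Delta_q(\mathbf h):\mathbf h\text{ optimal}\},\tag{3}$$

$$S(q)\le0\ \Rightarrow\ S(q)=\inf\{\Delta_q(\mathbf h):\mathbf h\text{ optimal}\}.\tag{4}$$

We keep the feasible set and the margin, and change the objective. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The *corrected objective* at level $t$ is

$$D_t(\mathbf h)=D(\mathbf h)+(1-t)\,\Delta_q(\mathbf h)^++t\,\Delta_q(\mathbf h)^-.\tag{5}$$

As a function of $t$, this is a line of slope $-\Delta_q(\mathbf h)$. The following lemma places that line below $g$. All proofs are in the Appendix.

**Lemma 1.** *For every feasible $\mathbf h$ and every $t\in[0,1]$, we have $D_t(\mathbf h)\le g(t)$.*

The main theorem shows that these lines recover all of $g$. Let $\tau_n$ be the smallest positive diagonal entry of a vertex of the PRIMAL polytope on $n$ objects. It does not depend on the distances.

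**Theorem 2.** *For arbitrary distances, every $\mathcal Q$ and every $q\notin\mathcal Q$, the following hold.*

1. *For all $t\in[0,1]$, $\max_{\mathbf h}D_t(\mathbf h)=g(t)$.*

2. *For $0<t<1$, the margins of the maximizers of $D_t$ are exactly the numbers $s$ for which the $s$-perturbed problem has an optimal solution with $x_{qq}=t$. For $0\le t<1$,*
$$S_t(q)=\min\{\Delta_q(\mathbf h):\mathbf h\text{ maximizes }D_t\}.\tag{6}$$

3. *If $0<t<\tau_n$, then every maximizer $\mathbf h$ of $D_t$ satisfies $\Delta_q(\mathbf h)=S(q)$.*

4. *Let $\mu(q)$ be the point of $[R(q),S(q)]$ nearest to zero. Every optimal solution of $\text{DUAL}_{\mathcal Q}$ has margin between $0$ and $\mu(q)$, and $\mu(q)$ is attained.*

By part 4, identity (4) is true, while for $S(q)>0$ identity (3) holds if and only if $g$ is affine. For a stable object, optimal dual solutions measure the perturbation at which it stops being fully open. Stability measures the perturbation at which it becomes fully closed. Section 4 gives a four-point instance where the two differ.

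Part 3 needs neither the sign of $S(q)$ nor an extremum over dual solutions. A single maximizer suffices, and it can be found with one linear program (Appendix B).

In practice, dual solutions are inexact. The next theorem replaces the approximation $S(q)\approx\Delta_q(\mathbf h)$ assumed in [1] by explicit bounds.

**Theorem 3.** *Let $\mathbf h$ be feasible.*

1. *If $D_t(\mathbf h)\ge g(t)-\varepsilon$, $0<\eta\le t$ and $t+\eta<1$, then*
$$S_{t+\eta}(q)-\varepsilon/\eta\ \le\ \Delta_q(\mathbf h)\ \le\ S_{t-\eta}(q)+\varepsilon/\eta.$$

2. *If $D(\mathbf h)\ge P-\varepsilon$, then*
$$\min(S(q),0)-\varepsilon/\tau_n\ \le\ \Delta_q(\mathbf h)\ \le\ \max(S(q),0)+\varepsilon.$$

3. *For every $n\ge3$, the constant $1/\tau_n$ in part 2 is best possible. Moreover,*
$$n^{(1/2-o(1))n}\le1/\tau_n\le n^{n/2}.$$

The two signs therefore behave very differently. A positive margin larger than the duality gap certifies stability. A stable object, however, can have a negative margin superexponentially larger than the gap. With the corrected objective and graded stabilities, the constants do not depend on $n$.

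### 2.2 Balanced margins and dual-based clustering

Now suppose that the penalties are nonnegative and that $d_{pq}=\rho(p,q)^z$ for $p\ne q$, where $z\ge1$ and $\rho$ is a metric. Repeated points are allowed. Squared Euclidean distance is an example with $z=2$.

Call a feasible $\mathbf h$ *balanced* if

$$h_p\ge0\quad\text{and}\quad\big|h_p^{1/z}-h_{p'}^{1/z}\big|\le\rho(p,p')\qquad\forall p,p'\in\mathcal U.$$

This requirement costs nothing in dual objective.

**Lemma 4.** *Among the optimal solutions of $\text{DUAL}_{\mathcal Q}$, the minimum of $\sum_{p\in\mathcal U}h_p^2$ is attained, and every minimizer is balanced.*

```
1: Q ← ∅;
2: h ← a balanced optimal solution of DUAL_Q;
3: if no q ∉ Q has Δ_q(h) ≥ 0 then return Q;
4: add to Q any q ∉ Q with Δ_q(h) ≥ 0;
5: goto 2;
```

**Fig. 1:** Selecting centers by balanced margins.

A *stable run* starts from $\mathcal Q=\emptyset$ and repeatedly adds any object that is stable for the current $\mathcal Q$, until none remains. The *maximum-stability rule* always adds an object of largest stability. This is the rule that the algorithm of [1] is designed to approximate.

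**Theorem 5.** *Let $\mathcal Q$ be the output of any stable run, or of any execution of Fig. 1. For every feasible solution $\mathbf x$ of* PRIMAL,

$$E(\mathcal Q)\le3^{z-1}\sum_qd_{qq}x_{qq}+3^z\sum_{p\ne q}d_{pq}x_{pq}.\tag{7}$$

*For arbitrary nonnegative distances and penalties, every stable run costs at most $n$ times the optimum of* PRIMAL.

Preferring objects of high stability does not improve the factor $3^z$.

**Theorem 6.** *For every $z\ge1$, the worst-case ratio between the cost of the maximum-stability rule and the optimal clustering cost is exactly $3^z$, however ties are broken. For $1\le z\le2$ this holds even with a common penalty. For symmetric distances in $\{0,1\}$ with a common penalty and no triangle inequality, the ratio can be $\Omega(n/\log n)$.*

## 3 Related work

Stabilities, margins and sequential selection are due to [1], as is identity (4). The correspondence between slopes of an LP value function and optimal dual solutions is classical [3], and it underlies our proof of Theorem 2. The additional step is to show that the particular quantity (2) is the slope of a lower bound for every feasible $\mathbf h$, and that it realizes every supporting line at an interior level.

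Nowozin and Jegelka [4] study the stability of entire LP solutions under cost perturbations. The closest later result that we know is due to Claus et al. [5]. For integral polytopes, they show that the exact cost of forcing a variable to one is attained as a reduced cost of an optimal dual solution. In that setting $g$ is affine, whereas Theorem 2 assumes no integrality. Fractional vertices of location polytopes were described in [6]. Our estimate of $\tau_n$ combines an argument of that kind with the ill-conditioned matrices of Alon and Vu [7].

The clustering objective is an instance of uncapacitated facility location, and the proofs use its condensed dual [8]. Factor 3 is known for other algorithms [9, 10], and the radii of [10] have a Lipschitz property similar to balance. Our accounting by clusters follows dual fitting [11]. The best ratio for metric facility location is now about $1.463$ [12], matching the hardness bound of [13]. Theorem 5 does not improve that ratio. Together with Theorem 6, it determines the performance of stability-based selection, for which we know of no earlier guarantee. The embedding of set systems with distances 1 and 3 comes from [13]. The star in Section 4 adapts the multiscale idea behind the online lower bound of [14].

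## 4 Results on synthetic instances

**Four corners of a square.** Number the corners of the unit square cyclically. Use squared Euclidean distances, which here equal the $\ell_1$ distances, and a common penalty 2. Take $\mathcal Q=\emptyset$ and $q=1$. Then

$$g(t)=\max\big(\tfrac{11}2-\tfrac t2,\ 5+t\big).$$

The two lower bounds follow from inequality (8) of the Appendix with $v=(\frac32,\frac32,1,\frac32)$ and $v=(1,1,2,1)$. For the upper bound, the diagonals $(0,\frac12,\frac12,\frac12)$, $(\frac13,\frac13,\frac13,\frac13)$ and $(1,0,0,0)$ extend to solutions of costs $\frac{11}2$, $\frac{16}3$ and $6$, and $g$ is convex.

Thus $S(1)=\frac12$ and $R(1)=-1$. Every optimal dual solution has margin zero, which contradicts (3).[^1]

The failure persists when the LP has an integral optimum. Lower $d_{11}$ to $1-\eta$, where $0<\eta<1$. The single center 1 is then LP-optimal and $S(1)=\frac32+\eta$, but the largest margin of an optimal dual solution is only $\eta$.

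**A star.** Balance cannot be omitted from Fig. 1, even if an object of largest margin is always chosen. Let $L\ge2$. Place $L^L$ objects at the hub of a star, and $L^i$ objects at a leaf at distance $\delta_i=L^{-i-1}$ from the hub, for $1\le i\le L$. Use path distances and a common penalty 1.

A single center at the hub costs 2. Appendix F gives exactly optimal dual solutions whose largest margins allow one center to be selected on every leaf. Since $n\le3L^L$, the resulting ratio is at least $L/2=\Omega(\log n/\log\log n)$.

## 5 Conclusions

Margins and stabilities are exactly dual once the dual objective is corrected by the margin itself. This duality covers fractional optima, all intermediate levels of stability, and inexact dual solutions. For powers of metrics, stable objects are safe choices in any order, with the tight factor $3^z$. The approximation guarantees concern exact stabilities or balanced optimal dual solutions. We make no such claim for the DISTRIBUTE iteration of [1].

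[^1]: The convention for ties in $\hat h_p$ does not matter. Complementary slackness with the solution whose diagonal entries are $\frac13$ forces $1\le h_p\le2$ and $h_{p-1}+h_p+h_{p+1}=4$. The optimal $\mathbf h$ is therefore unique, with entries 2 for opposite corners and $\frac43$ elsewhere. Reading $\hat h_p$ as the next distinct value would give margin 2, which also differs from $\frac12$.

## Appendix

### A. Prices and the proof of Lemma 1

For $v\in\mathbb R^{\mathcal U}$ and $r\in\mathcal U$, put

$$\operatorname{val}(v)=f(\mathcal Q)+\sum_{p\in\mathcal U}v_p,\qquad\phi_r(v)=v_r-d_{rr}+\sum_{p\in\mathcal U\setminus\{r\}}(v_p-d_{pr})^+.$$

Call $v$ *capped* if $v_p\le d_{pr}$ for all $p\in\mathcal U$ and $r\in\mathcal Q$. Call it a *price vector* if, in addition, $\phi_r(v)\le0$ for all $r\in\mathcal U$.

For capped $v$ and $\mathbf x$ feasible for $\text{PRIMAL}_{\mathcal Q}$, the constraints $0\le x_{pr}\le x_{rr}$ give

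$$\sum_{p,r}d_{pr}x_{pr}=\operatorname{val}(v)+\sum_{p\in\mathcal U}\sum_r(d_{pr}-v_p)x_{pr}\ \ge\ \operatorname{val}(v)-\sum_{r\in\mathcal U}x_{rr}\phi_r(v).\tag{8}$$

The maximum value of a price vector is $P$. This is ordinary LP duality, with the multiplier of $x_{pr}\le x_{rr}$ set to its least feasible value $(v_p-d_{pr})^+$.

For feasible $\mathbf h$ and $r\in\mathcal U$, the column constraints imply

$$v_p\le h_{pr}\ \ \forall p\in\mathcal U\quad\Longrightarrow\quad\phi_r(v)\le\sum_{p\in\mathcal U}(h_{pr}-d_{pr})=0.\tag{9}$$

Hence the vector of row minima $\underline h=(h_p)_{p\in\mathcal U}$ is a price vector. In the other direction, define the operation

$$\text{FILL}_r(v):\qquad h_{pr}=\max(v_p,d_{pr})\ \ (p\in\mathcal U\setminus\{r\}),\qquad h_{rr}=v_r-\phi_r(v).$$

It produces a feasible column for every $v$. Filling all columns in $\mathcal U$ from a price vector $v$ gives $\underline h\ge v$. The optimal price vectors are therefore exactly the row minima of the optimal dual solutions.

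Now fix a feasible $\mathbf h$. Write $\Delta=\Delta_q(\mathbf h)$, and let $u_p=\min_{r\ne q}h_{pr}$ for $p\in\mathcal U$. The vector $u$ is capped, and (9) gives $\phi_r(u)\le0$ for $r\ne q$.

The first sum in (2) equals $A=\sum_{p\in\mathcal U}(u_p-h_p)\ge0$. By the column sum constraint, the remaining terms of (2) equal $\phi_q(\underline h)\le0$. For $p\ne q$, either $u_p=h_p$ or $h_p=h_{pq}\ge d_{pq}$. In both cases

$$(u_p-h_p)+(h_p-d_{pq})^+=(u_p-d_{pq})^+.$$

Consequently

$$\Delta=A+\phi_q(\underline h)=\phi_q(u),\qquad A\ge\Delta^+.\tag{10}$$

Using (10), and then (8) with $v=u$, we obtain

$$D_t(\mathbf h)=D(\mathbf h)+\Delta^+-t\Delta\ \le\ \operatorname{val}(u)-t\phi_q(u)\ \le\ g(t).\tag{11}$$

This proves Lemma 1. ∎

We record a further consequence. Applying $\text{FILL}_q(u)$ does not change $u$, so by (10) it does not change $\Delta$. Afterwards the row minima are $u_p$ for $p\ne q$ and $u_q-\Delta^+$ for $q$. The operation thus increases $D$ by $A-\Delta^+$ and makes the first inequality in (11) an equality. If $\mathbf h$ was already optimal, then $A=\Delta^+$, and so

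$$\phi_q(\underline h)=-\Delta_q(\mathbf h)^-\qquad\text{for optimal }\mathbf h.\tag{12}$$

### B. Proof of Theorem 2

*Parts 1 and 2.* Let $0<t<1$. The $s$-perturbed problem has an optimal solution with $x_{qq}=t$ exactly when $-s$ is a subgradient of $g$ at $t$. Take such an $s$, and let $v$ be an optimal price vector of the perturbed problem. In terms of the original distances, $v$ is capped and

$$\phi_r(v)\le0\ \ (r\ne q),\qquad\phi_q(v)\le s,\qquad\operatorname{val}(v)=g(t)+st.$$

Apply $\text{FILL}_r(v)$ for all $r\in\mathcal U\setminus\{q\}$. This determines a vector $u\ge v$. Complete $\mathbf h$ by $\text{FILL}_q(u)$. Since $\phi_q(u)-\phi_q(v)\le\sum_p(u_p-v_p)$, we have

$$D_t(\mathbf h)=\operatorname{val}(u)-t\phi_q(u)\ \ge\ g(t)+t\big(s-\phi_q(v)\big)+(1-t)\sum_p(u_p-v_p).$$

The last two terms are nonnegative, and Lemma 1 forces them to vanish. Hence $u=v$, $\Delta_q(\mathbf h)=s$ and $D_t(\mathbf h)=g(t)$.

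Conversely, let $\mathbf h$ maximize $D_t$. The line $t'\mapsto D_{t'}(\mathbf h)$ lies below $g$ and touches it at $t$, so $-\Delta_q(\mathbf h)$ is a subgradient there. Together with (1), this proves parts 1 and 2 for interior $t$.

Choosing $t$ inside the first or the last linear piece of $g$ gives solutions $\mathbf h^0$ and $\mathbf h^1$ whose lines contain those pieces. They maximize $D_0$ and $D_1$, and their margins are $S(q)$ and $R(q)$, respectively. The line of any maximizer of $D_0$ touches $g$ at 0, so its slope is at most $g'(0+)$ and its margin is at least $S(q)$. This settles the endpoints.

The construction also shows how to compute a maximizer. Maximize $\operatorname{val}(v)-t\phi_q(v)$ over capped $v$ with $\phi_r(v)\le0$ for $r\ne q$. This is a linear program, whose value is $g(t)$ by (8), (11) and part 1. Then fill the columns as above.

*Part 3.* Let $[0,t_1]$ be the first maximal linear piece of $g$. The point $(t_1,g(t_1))$ is an extreme point of the image of the feasible polytope under $\mathbf x\mapsto(x_{qq},\sum d_{pr}x_{pr})$. It is therefore the image of a vertex. The polytope of $\text{PRIMAL}_{\mathcal Q}$ is a face of that of PRIMAL, so $t_1\ge\tau_n$. On $(0,t_1)$ the only subgradient is $-S(q)$, and part 2 applies.

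*Part 4.* Let $\mathbf h$ be optimal, with margin $\Delta$. Lemma 1 gives

$$g(t)\ge P+(1-t)\Delta^++t\Delta^-.$$

If $\Delta>0$, then $g$ can attain $P$ only at $t=1$, and comparing slopes there gives $\Delta\le R(q)=\mu(q)$. If $\Delta<0$, then likewise $g(0)=P$ and $\Delta\ge S(q)=\mu(q)$.

It remains to attain $\mu(q)$. If $R(q)\ge0$, then $D(\mathbf h^1)=D_1(\mathbf h^1)=g(1)\ge P$, so $\mathbf h^1$ is optimal. If $S(q)\le0$, the same argument applies to $\mathbf h^0$. Otherwise $\mu(q)=0$, and every optimal solution attains it. ∎

### C. Proof of Theorem 3

Write $\Delta=\Delta_q(\mathbf h)$ and $S=S(q)$.

*Part 1.* Lemma 1 gives $g(t\pm\eta)\ge g(t)-\varepsilon\mp\eta\Delta$. Convexity and (1) give

$$g(t)-g(t+\eta)\ge\eta S_{t+\eta}(q),\qquad g(t-\eta)-g(t)\le\eta S_{t-\eta}(q).$$

Combining these inequalities proves both bounds.

*Part 2.* Lemma 1 at $t=0$ gives $\Delta^+\le g(0)-P+\varepsilon\le S^++\varepsilon$. It also gives $t\Delta^-\le g(t)-P+\varepsilon$ for all $t$.

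If $S\le0$, take $t=t_1$. Then $g(t_1)-P=-St_1$, so $\Delta^-\le-S+\varepsilon/t_1$. If $S>0$, take a minimizer of $g$. It is at least $t_1$, so $\Delta^-\le\varepsilon/t_1$. In both cases the claim follows from $t_1\ge\tau_n$.

*Part 3.* We begin with a way to produce vertices. Let $M$ be a nonsingular $n\times n$ matrix with entries in $\{0,1\}$, and suppose that $y=M^{-1}\mathbf 1\ge0$. Since its determinant is nonzero, its rows can be permuted so that the diagonal consists of ones. Then $x_{pr}=M_{pr}y_r$ is feasible. It is the only point of the face on which $x_{pr}=x_{rr}$ when $M_{pr}=1$ and $x_{pr}=0$ otherwise. Hence it is a vertex with diagonal $y$. The system $y_1+y_2=y_2+y_3=y_3+y_1=1$, with $y_r=1$ for $r>3$, shows that $\tau_n<1$ for $n\ge3$.

*Sharpness.* Take $\mathcal Q=\emptyset$, and choose distances for which a vertex with $x_{qq}=\tau_n$ is the unique optimum. Then $S>0>S_{\tau_n}(q)$. By Theorem 2, some maximizer $\mathbf h$ of $D_{\tau_n}$ has margin $\Delta=S_{\tau_n}(q)$, and $P=D(\mathbf h)+\tau_n\Delta^-$. With $\varepsilon=P-D(\mathbf h)>0$, the lower bound of part 2 is an equality.

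*The bound $\tau_n\ge n^{-n/2}$.* Let $\mathbf x$ be a vertex with diagonal $y$. Consider all equations of the forms $\sum_{r\in T}y_r=1$ and $y_r=0$ that $y$ satisfies. We claim that they determine $y$.

Otherwise, let $\delta\ne0$ solve their homogeneous versions. For each row $p$, let $T_p=\{r:x_{pr}=y_r\}$, and move $x_{pr}$ at rate $\delta_r$ for $r\in T_p$. If the row has an entry with $0<x_{pr}<y_r$, use that entry to preserve the row sum. If it has none, then $\sum_{r\in T_p}y_r=1$ and the row sum is preserved automatically. Small moves in both directions are feasible, a contradiction.

Thus $y$ solves a nonsingular $0/1$ system with integer right-hand side. By Cramer's rule and Hadamard's inequality, its positive entries are at least $n^{-n/2}$.

*The bound $\tau_n\le n^{-(1/2-o(1))n}$.* Alon and Vu [7] proved that the largest absolute value $\chi(k)$ of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$.

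Take an extremal matrix $B$ of order $n-1$. Order its rows so that the solution of $Bw=-\mathbf e_1$ has $\|w\|_\infty=\chi(n-1)$. Put $J=\{j:w_j<0\}$ and $\nu=\sum_{j\in J}|w_j|$. If $w_j>0$, a row $i$ with $B_{ij}=1$ gives $0\ge(Bw)_i\ge w_j-\nu$. Hence $\nu\ge\chi(n-1)$.

Consider the following $0/1$ system in $y_0,\dots,y_{n-1}$:

$$\sum_{j\in J}y_j=1,\qquad[i=1]\,y_0+\sum_{j\ge1,\ j\notin J}B_{ij}y_j+\sum_{j\in J}(1-B_{ij})y_j=1\quad(1\le i<n).$$

Subtracting the first equation from the others gives $B\tilde y=-y_0\mathbf e_1$, where $\tilde y$ is $(y_1,\dots,y_{n-1})$ with signs reversed on $J$. The unique solution is therefore $y_0=1/\nu$ and $y_j=|w_j|/\nu$. It is the diagonal of a vertex, so $\tau_n\le1/\chi(n-1)$. ∎

### D. Proofs of Lemma 4 and Theorem 5

Put $c_{pr}=d_{pr}$ for $p\ne r$, and $c_{rr}=0$. For $v\ge0$ we then have $\phi_r(v)=\sum_{p\in\mathcal U}(v_p-c_{pr})^+-d_{rr}$.

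*Proof of Lemma 4.* The optimal price vectors form a nonempty closed convex set. Let $v$ be its point of least Euclidean norm. By Appendix A, it suffices to show that $v$ satisfies the balance conditions.

Suppose that $v_r<0$. A small increase of $v_r$ respects the caps and changes only $\phi_r$, so optimality forces $\phi_r(v)=0$. Since $v_r-d_{rr}<0$, some $p\ne r$ has $v_p>d_{pr}\ge0$. Transferring a small amount from $v_p$ to $v_r$ preserves feasibility and value, and reduces the norm. This contradiction shows that $v\ge0$. So far only nonnegativity of $d$ has been used.

Next suppose that $v_p^{1/z}>v_{p'}^{1/z}+\rho(p,p')$. Transfer from $v_p$ to $v_{p'}$ an amount small enough that the new vector $\tilde v$ still satisfies this inequality. If $\tilde v_{p'}>c_{p'r}$, the triangle inequality gives $\tilde v_p>c_{pr}$. For $r\in\mathcal Q$ this is impossible, so $\tilde v$ is capped. For $r\in\mathcal U$, it shows that whenever the term of $p'$ in $\phi_r$ increases, the term of $p$ decreases by the full amount transferred. Thus $\tilde v$ is an optimal price vector of smaller norm, a contradiction. ∎

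*Proof of Theorem 5.* Let $q_1,\dots,q_k$ be the selected objects. For $1\le i\le k+1$, let $v^i$ be the row minima of a balanced optimal dual solution for the centers $q_1,\dots,q_{i-1}$. For Fig. 1, take the solution that was used. In a stable run, take any such solution, and note that $q_i$ has nonnegative margin by Theorem 2(4). In both cases (12) gives $\phi_{q_i}(v^i)=0$ for $i\le k$.

Extend $v^i$ by zero on $q_1,\dots,q_{i-1}$. Because of the caps, the balance conditions then hold on all of $\mathcal V$. Also,

$$\sum_{p\in\mathcal V}(v^i_p-c_{pr})^+\le d_{rr}\qquad\forall r\in\mathcal V,\tag{13}$$

with equality for $r=q_i$.

At termination no object outside $\mathcal Q$ is stable. Hence $\mathcal Q$ itself solves $\text{PRIMAL}_{\mathcal Q}$, and

$$E(\mathcal Q)=f(\mathcal Q)+\sum_pv_p^{k+1}=\sum_p\Big(v_p^{k+1}+\sum_{i=1}^k(v_p^i-c_{pq_i})^+\Big).$$

For $j>i$ we have $v_p^j\le c_{pq_i}$. The intervals $[c_{pq_i},v_p^i)$ for $i\le k$, together with $[0,v_p^{k+1})$, are therefore pairwise disjoint. Writing $\bar v_p=\max_iv_p^i$, we get

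$$E(\mathcal Q)\le\sum_p\bar v_p.\tag{14}$$

Fix $r$ with $x_{rr}>0$, and put $X_r=\sum_px_{pr}$ and $C_r=\sum_px_{pr}c_{pr}$. By (13),

$$\sum_{p'}x_{p'r}v^i_{p'}\le d_{rr}x_{rr}+C_r.$$

Balance, the triangle inequality and convexity give $v_p^i\le3^{z-1}(v^i_{p'}+c_{p'r}+c_{pr})$. Average this over $p'$ with weights $x_{p'r}/X_r$, and then maximize over $i$:

$$\bar v_p\le3^{z-1}\Big(\frac{d_{rr}x_{rr}+2C_r}{X_r}+c_{pr}\Big).$$

Multiplying by $x_{pr}$ and summing over $p$ and $r$ yields $\sum_p\bar v_p\le3^{z-1}\sum_r(d_{rr}x_{rr}+3C_r)$. With (14), this proves (7).

For arbitrary nonnegative distances, use nonnegative optimal price vectors, which exist by the first half of the proof of Lemma 4. Statements (13) and (14) remain valid. By (13), each extended $v^i$ is a price vector for the empty set of centers. Every $\bar v_p$ is thus at most the optimum of PRIMAL, and (14) gives the factor $n$. ∎

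### E. Proof of Theorem 6

The upper bound is Theorem 5. For the lower bounds, we build a set system whose LP keeps opening unnecessary sets by a small fraction, and then turn it into clustering instances.

**The set system.** Let $m=2^L$. For $0\le j<m$, write $j/m=\sum_{l=1}^L\beta_l(j)2^{-l}$ in binary. On each of two sides $b\in\{1,2\}$, there are *main* elements $(j,b)$ for $0\le j<m$, and *auxiliary* elements $(l,a,b)$ for $1\le l\le L$ and $0\le a\le2^l$. The sets are:

- $T_j=\{(j,1),(j,2)\}$;
- $B_b$, consisting of all main elements on side $b$;
- $G_{l,a,b}$, consisting of all $(l,a',b)$ with $a'\ne a$ and, if $a=0$, also of all $(j,b)$ with $\beta_l(j)=1$.

Each set $B_b$ and $G_{l,a,b}$ occurs in two copies. The $2+4L$ sets $B_b$, $G_{l,0,b}$ and $G_{l,1,b}$ cover all elements.

At *stage* $j$, where $0\le j\le m-2$, the sets $T_0,\dots,T_{j-1}$ have been chosen. On the other sets define

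$$y(G_{l,a,b})=2^{-l},\qquad y(B_b)=1-\frac{j+1}m,\qquad y(T_j)=\frac1m.$$

Here we use either one copy of each duplicated set, and $y$ is zero elsewhere. The auxiliary elements, and the main elements with index $j$ or $j+1$, are covered to extent exactly 1. Later main elements are covered to extent at least 1, and earlier ones lie in chosen sets.

For $\sigma\in[0,1]$, put $\lambda_l=\frac{1+\sigma}2\beta_l(j)+\frac{1-\sigma}2\beta_l(j+1)$, and define weights

$$w(j,b)=\frac{1+\sigma}2,\qquad w(j+1,b)=\frac{1-\sigma}2,\qquad w(l,a,b)=(1-\lambda_l)2^{-l}+\lambda_l[a=0].$$

All other weights are zero. Every weight lies in $[0,1]$. The total weight $w(r)$ of a set $r$ is 1 for each $B$ and $G$, is $1+\sigma$ for $T_j$, and is at most 1 for the other sets. Elements of positive weight are covered to extent exactly 1, so

$$\sum_ew(e)=\sum_ry(r)w(r)=\sum_ry(r)+\sigma/m.\tag{15}$$

**The metric instance.** Fix a small $\sigma_0\in(0,\frac13]$ and a large integer $K$. Put $\omega=(3^z-1)/(1+\sigma_0)$ and $W=2K\omega$. Create one object for each set, and $K_e$ objects for each element $e$, where

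$$K_{(j,b)}=K,\qquad K_{(l,0,b)}=\lceil W\rceil,\qquad K_{(l,a,b)}=\lceil2^{-l}W\rceil\ \ (a\ge1).$$

Define $\rho$ on distinct objects as follows.

- Two set-objects are at distance 2.
- An element-object is at distance 1 from the sets containing its element, and 3 from the other sets.
- Two element-objects are at distance 2 if their elements lie in a common set, and 3 otherwise.

No triangle has sides $1,1,3$, so $\rho$ is a metric. Every penalty is $W+2^z$, except that for $z>2$ the element-objects have penalty $2W$.

At stage $j$, and for $\sigma\in\{0,\sigma_0\}$, give each unchosen set-object the price $2^z$, and each object of element $e$ the price $1+Ww(e)/K_e$. All prices are at most $3^z$, and elements of chosen sets have price 1. The resulting vector $v$ is therefore capped. For an unchosen set-object $r$,

$$\phi_r(v)=W\big(w(r)-1\big).$$

Now let $p$ be an element-object. Only objects of the four main elements with index $j$ or $j+1$ can have price above $2^z$. At most three of these elements share a set with the element of $p$, because only the sets $T_i$ meet both sides. Thus

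$$\phi_p(v)\le3K(3^z-2^z)-d_{pp}+O(1),$$

where $O(1)$ denotes a term bounded independently of $K$.

For $1\le z\le2$ we have $3(3^z-2^z)<2(3^z-1)$. Indeed, this says that the convex function $(3/2)^z+2^{1-z}$ is below 3, which holds at both endpoints. So $3(3^z-2^z)<2\omega$ when $\sigma_0$ is small. For $z>2$ we have $3(3^z-2^z)<4\omega$. In either case $\phi_p(v)<0$ for large $K$. Hence $v$ is a price vector for the problem in which the penalty of $T_j$ is raised by $W\sigma$.

Open the unchosen set-objects according to $y$. Every element-object can be served at distance 1. Since $\sum_ry(r)\ge1$, each unchosen set-object $r$ can send its remaining mass $1-y(r)$ to other set-objects. If there are $N_1$ element-objects and $N_2$ unchosen set-objects, the perturbed cost is

$$f(\mathcal Q)+N_1+2^zN_2+W\Big(\sum_ry(r)+\sigma/m\Big).$$

By (15) this equals $\operatorname{val}(v)$, so the solution is optimal.

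Taking $\sigma=\sigma_0$ shows that $S(T_j)\ge W\sigma_0>0$. Taking $\sigma=0$, and choosing the copies suitably, shows that every other unchosen object is closed in some optimal solution, and so has stability at most zero. The maximum-stability rule is therefore forced to select $T_0,\dots,T_{m-2}$.

Its final cost is at least $(m-1)W+2mK$, since each main element-object pays at least 1. The cover by $2+4L$ sets gives a clustering of cost at most $(2+8L)W+2mK+O(1)$, since there are $4LW+O(1)$ auxiliary objects. As $K\to\infty$, the ratio of these bounds tends to

$$\frac{(m-1)\omega+m}{(2+8L)\omega+m}.$$

Letting $L\to\infty$ and then $\sigma_0\to0$ gives $3^z$.

**The non-metric instance.** Use one object for each set and each element, with common penalty 1. The distance is 0 between two sets, and between an element and a set containing it. All other distances are 1.

Give sets the price 0 and elements the price $w(e)$. This vector is capped, and it has $\phi_r=w(r)-1$ for sets and $\phi_e=w(e)-1\le0$ for elements. By (15), it certifies that $y$ is optimal when the penalty of $T_j$ is raised by $\sigma$. As before, the rule selects $T_0,\dots,T_{m-2}$. It pays at least $m-1$, while the optimum is at most $2+4L$ and $n=\Theta(m)$. ∎

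### F. The star of Section 4

Suppose that $\mathcal Q$ consists of one object from each of the leaves $1,\dots,i-1$. Use the price 0 on those leaves, $L^{-i}$ on leaf $i$, $\delta_j$ on each leaf $j>i$, and $\delta_L$ at the hub. These prices are capped, because they are at most $L^{-i}$ and each earlier leaf is at least that far from all other locations.

The sum $\sum_p(v_p-c_{pr})^+$ equals $\frac1L+(1-\frac1L)=1$ for $r$ at the hub. It equals 1 for $r$ on leaf $i$, and it is at most $\frac1L+(1-\frac1L)$ elsewhere. So $v$ is a price vector. Its value is $f(\mathcal Q)+1+(L-i+1)/L$, which is the cost of $\mathcal Q$ together with one hub center. Both solutions are therefore optimal.

The hub center can be chosen in several ways, so no object has positive stability. By Theorem 2(4), an optimal $\mathbf h$ with row minima $v$ has no positive margin. By (12), the objects of leaf $i$ have margin zero, which is thus the largest margin. One of them may be selected. Repeating this for $i=1,\dots,L$ incurs penalties totalling $L$. ∎
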